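\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Justified Representation in Clustering: A~Short~Proof~of~the~Fairness~Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kellerhals and Peters (NeurIPS'24) proved that a clustering with metric justified representation (mJR) is $(1+\sqrt2)$-proportionally fair, $2$-individually fair, and in the $(\gamma,\frac{2\gamma}{\gamma-1})$-transferable core for all $\gamma>1$. We give a self-contained proof that takes a few lines for each guarantee. It applies the axiom at one explicit radius for each of the first two, and averages over the radius for the third. The same approach also improves the last factor to $\frac{\sqrt\gamma}{\sqrt\gamma-1}$, which is tight when $\gamma$ is a perfect square, and determines the exact transferable core guarantee of an $\alpha$-proportionally fair clustering.
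\end{abstract}

\section{Fair clustering and justified representation}

When $k$ centers are to serve $n$ people, any $\frac nk$ of these people can reasonably ask for a center of their own. Several fairness notions make this claim precise. \emph{Proportional fairness} \citep{CFLM19} forbids a location that all members of such a group greatly prefer to the chosen centers. \emph{Individual fairness} \citep{JKL20} compares each person's distance to the centers with the radius of a neighborhood of $\frac nk$ people. The \emph{transferable core} \citep{LLSWW21} forbids a location that greatly reduces the total distance of a somewhat larger group.

\citet{KP24} showed that one axiom from multiwinner voting, \emph{metric justified representation} (mJR), guarantees constant approximations to all three notions. This is the headline result of their paper, stated there as Theorem~5.\footnote{All numbers of results in \citet{KP24} refer to the arXiv version.} Its proof draws on two arguments from elsewhere in that paper. For proportional fairness, it selects two agents, bounds their improvement ratios in terms of each other, and solves a max-min problem (their Lemma~10). For the transferable core, it reruns the proof of their Theorem~3: the group is sorted, a sequence of agents is extracted from inductively defined subgroups, and the extracted and the leftover agents are charged separately. We show that neither argument is needed.

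\paragraph{Our contributions.}
Our main contribution is a shorter proof of this theorem, with the same hypotheses and constants (Section~\ref{sec:main}). Given a clustering $W$ and a candidate $c$, we assign to each agent $i$ the interval $[d(i,c),d(i,W))$. The axiom says that no number lies in $\frac nk$ of these intervals. We then compare all intervals with the single number $D=d(c,W)$. Every agent who gains a factor above $1+\sqrt2$ has $D/\sqrt2$ in their interval, which gives proportional fairness. The total length of the intervals below $D$ is at most $D\frac nk$, which gives the transferable core. Both parts treat all agents alike, and they involve no sorting, induction, or optimization. The argument for individual fairness was already a single triangle inequality, and we keep it.

Secondly, in Section~\ref{sec:stronger}, we use the same approach to sharpen both transferable core bounds of \citeauthor{KP24}. For mJR, the factor drops from $\frac{2\gamma}{\gamma-1}$ to $\frac{\sqrt\gamma}{\sqrt\gamma-1}$, so that it tends to $1$ rather than $2$ for large groups. For $\alpha$-proportional fairness, it drops from $\frac{\gamma(\alpha+1)}{\gamma-1}$ to $\frac{\gamma\alpha+1}{\gamma-1}$, which meets their lower bound. The proof in Section~\ref{sec:main} does not depend on these additions.

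\paragraph{Related work.}
For \emph{proportional fairness}, the factor $1+\sqrt2$ and the two-agent argument originate in the analysis of \textsc{greedy capture} by \citet{CFLM19}. \citet{ALMV23} derived the same factor from an axiom stronger than mJR. For a single center and deviating majorities, there are short existence proofs by \citet{FF25} and by \citet[Theorem~4.2]{CDO26a}. The former is the closest precedent for our radius $D/\sqrt2$: it distinguishes two cases by comparing the distance between winner and challenger with $\sqrt2$ times the radius of a ball holding half of the voters. \citet{CDO26b} recently used Scarf's theorem to show that $2$-proportionally fair clusterings exist whenever all agents are candidates. These three existence results do not address arbitrary mJR outcomes.

For the \emph{transferable core}, \citet{LLSWW21} proved the factor $\max(4,\frac{3\gamma-1}{\gamma-1})$. Their analysis already uses the distance $d(c,W)$, for instance in their Theorem~10. \citet{KKK24} study the notion when only ordinal information is available.

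The axiom \emph{mJR} descends from justified representation \citep{ABCEFW17} and its ordinal version \citep{BP23}. \citet{JA25} state an extension of the theorem to approximate mJR and refer to the original argument for its proof. The intervals that we use appear in an auditing algorithm of \citet[proof of Proposition~12]{HVE26}, which tests a stronger axiom by computing their maximum overlap. What we add is the derivation of the fairness bounds from the position and length of these intervals relative to $d(c,W)$.

\paragraph{Model and notation.}
An instance consists of $n\ge1$ \emph{agents} $N$ and a nonempty, possibly infinite, set of \emph{candidates} $C$, all located in a pseudometric space with distance $d$, together with an integer $k\ge1$. An \emph{outcome} is a nonempty set $W\subseteq C$ with $|W|\le k$. (The empty set never satisfies mJR, so nothing is lost by excluding it.) For a point $x$ we write $d(x,W)=\min_{w\in W}d(x,w)$. For an agent $j$, we write $r(j)$ for the least $y$ such that at least $\frac nk$ agents, counting $j$, are within distance $y$ of $j$.

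\section{Fairness notions and the metric JR axiom}
\label{sec:main}

We begin with the three fairness notions, then restate the axiom in terms of intervals, and finally prove the theorem.

\begin{definition}
Let $\alpha,\beta,\gamma\ge1$. An outcome $W$
\begin{enumerate}
\item satisfies \emph{$\alpha$-proportional fairness} if, for each $c\in C\setminus W$, fewer than $\frac nk$ agents $i$ have $d(i,W)>\alpha\, d(i,c)$;
\item satisfies \emph{$\beta$-individual fairness} if $d(j,W)\le\beta\, r(j)$ for each $j\in N$, a notion that is defined only for instances with $N\subseteq C$;
\item is in the \emph{$(\gamma,\alpha)$-transferable core} if $\sum_{i\in N'}d(i,W)\le\alpha\sum_{i\in N'}d(i,c)$ for each $c\in C\setminus W$ and each $N'\subseteq N$ with $|N'|\ge\gamma\frac nk$.
\end{enumerate}
\end{definition}

\subsection{The axiom as a statement about intervals}

\begin{definition}
An outcome $W$ satisfies \emph{mJR} if the following holds for all $y\ge0$ and $c\in C$: every group of at least $\frac nk$ agents who are all within distance $y$ of $c$ has a member $i$ with $d(i,W)\le y$.
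\end{definition}

Whenever an outcome $W$ and a candidate $c$ are fixed, we write
\[
a_i=d(i,c),\qquad b_i=d(i,W),\qquad D=d(c,W),\qquad I_i=[a_i,b_i),
\]
where $I_i$ is empty if $b_i\le a_i$. The triangle inequality gives $b_i\le a_i+D$ and $D\le a_i+b_i$, that is,
\begin{equation}
\label{eq:tri}
|b_i-D|\le a_i.
\end{equation}
An agent $i$ has $y\in I_i$ exactly when $c$ is within distance $y$ of $i$ but no center is. Hence mJR says precisely that, for each candidate $c$,
\begin{equation}
\label{eq:jr}
|\{i\in N: y\in I_i\}|<\tfrac nk\qquad\text{for all }y\ge0.
\end{equation}

\begin{example}
On the real line, let $c=0$, $C=\{0,\sqrt2\}$, $W=\{\sqrt2\}$, and $k=1$, with two agents located at $\sqrt2-1$ and $-1$. Their intervals $[\sqrt2-1,1)$ and $[1,1+\sqrt2)$ are disjoint, so $W$ satisfies mJR. Both agents gain a factor of exactly $1+\sqrt2$ by moving to $c$. Their intervals touch at $D/\sqrt2=1$, which is the radius we use below.
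\end{example}

\subsection{A short proof of the fairness bounds}

\begin{theorem}[{\citealp[Theorem~5]{KP24}}]
\label{thm:main}
Every outcome $W$ with mJR satisfies $(1+\sqrt2)$-proportional fairness and, if $N\subseteq C$, $2$-individual fairness. Moreover, it is in the $(\gamma,\frac{2\gamma}{\gamma-1})$-transferable core for all $\gamma>1$.
\end{theorem}

\begin{proof}
Fix a candidate $c$.

\emph{Proportional fairness.} If $b_i>(1+\sqrt2)a_i$, or equivalently $a_i<(\sqrt2-1)b_i$, then \eqref{eq:tri} gives
\[
\sqrt2\,a_i<b_i-a_i\le D\le b_i+a_i<\sqrt2\,b_i .
\]
So $D/\sqrt2\in I_i$, and by \eqref{eq:jr} there are fewer than $\frac nk$ such agents.

\emph{Individual fairness.} Let $c$ be an agent. At least $\frac nk$ agents have $a_i\le r(c)$, so by \eqref{eq:jr} one of them also has $b_i\le r(c)$. Then $D\le a_i+b_i\le2r(c)$.

\emph{Transferable core.} Let $|N'|\ge\gamma\frac nk$, and let $\ell_i$ be the length of $I_i\cap[0,D)$. By \eqref{eq:jr}, no point of $[0,D)$ is covered more than $\frac nk$ times, so $\sum_{i\in N'}\ell_i\le D\frac nk$. By \eqref{eq:tri} and $\ell_i\ge\min(b_i,D)-a_i$,
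\[
\max(b_i,D)\le a_i+\min(b_i,D)\le 2a_i+\ell_i .
\]
Sum this over $N'$, and call the sum of the left-hand sides $M$. As $M\ge|N'|D\ge\gamma D\frac nk$, we get $M\le2\sum_{i\in N'}a_i+M/\gamma$. Hence $\sum_{i\in N'}b_i\le M\le\frac{2\gamma}{\gamma-1}\sum_{i\in N'}a_i$.
\end{proof}

\section{Stronger bounds for the transferable core}
\label{sec:stronger}

In this section we improve the transferable core guarantees that follow from mJR and from proportional fairness. For a candidate $c$ and a group $N'$, we abbreviate $A=\sum_{i\in N'}a_i$ and $B=\sum_{i\in N'}b_i$.

\subsection{Bounds for mJR outcomes}

The proof above uses only radii below $D$ for the transferable core. Using all radii, and squaring \eqref{eq:tri}, gives the smaller factor $\frac{\sqrt\gamma}{\sqrt\gamma-1}=\frac{\gamma+\sqrt\gamma}{\gamma-1}$.

\begin{theorem}
\label{thm:sqrt}
Every outcome with mJR is in the $(\gamma,\frac{\sqrt\gamma}{\sqrt\gamma-1})$-transferable core for all $\gamma>1$.
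\end{theorem}

\begin{proof}
Fix $c$ and $N'$ with $|N'|\ge\gamma\frac nk$. Let $g_i=\max(a_i,b_i)$ and $G=\sum_{i\in N'}g_i$. Then $I_i=[a_i,g_i)$, and \eqref{eq:tri} gives $D-a_i\le g_i\le D+a_i$. Thus $(g_i-D)^2\le a_i^2$, and summing yields
\[
\sum_{i\in N'}(g_i^2-a_i^2)\le 2DG-|N'|D^2\le\frac{G^2}{|N'|},
\]
where the last step is $(G-|N'|D)^2\ge0$.

Let $h(y)=|\{i\in N':y\in I_i\}|$ and $H(y)=\int_0^yh(z)\,dz$. The function $H$ is continuous and piecewise linear, it rises from $0$ to $G-A$, and $H(y)\le\frac nk y$ by \eqref{eq:jr}. Therefore
\[
(G-A)^2=\int_0^\infty 2H(y)h(y)\,dy\le\frac nk\int_0^\infty 2y\,h(y)\,dy=\frac nk\sum_{i\in N'}(g_i^2-a_i^2)\le\frac{G^2}{\gamma}.
\]
So $G-A\le G/\sqrt\gamma$, and $B\le G\le\frac{\sqrt\gamma}{\sqrt\gamma-1}A$.
\end{proof}

For square values of $\gamma$, no better factor follows from mJR, even on the line.

\begin{theorem}
Let $\gamma=m^2$ for an integer $m\ge2$, and let $1\le\alpha<\frac m{m-1}$. Then some outcome with mJR is not in the $(\gamma,\alpha)$-transferable core.
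\end{theorem}

\begin{proof}
For an integer $t\ge1$, let $k=m^2$ and $n=m^2t$. On the real line, let $C=\{-2,0\}$ and $W=\{-2\}$. Place $t-1$ agents at each of the points $0,2,\dots,2(m-1)$, and place all others at $-1$. For $c=-2$, all intervals are empty. For $c=0$, the nonempty intervals are $[2j,2j+2)$ for $0\le j<m$, and each occurs $t-1<\frac nk$ times. So $W$ satisfies mJR.

The group $N'=N$ has size $\gamma\frac nk$. For $c=0$ we have
\[
A=(t-1)m(m-1)+\bigl(m^2t-m(t-1)\bigr)\qquad\text{and}\qquad B=A+2m(t-1).
\]
As $t\to\infty$, we get $A/t\to2m(m-1)$ and $B/t\to2m^2$. Hence $B>\alpha A$ for large $t$.
\end{proof}

\subsection{Bounds for proportionally fair outcomes}

Comparing with $D$ also removes the sorting and the induction from the implication for which they were first introduced \citep[Theorem~3]{KP24}, and it improves the factor. The individual fairness bound below is from their Theorem~1; we include it because it follows from the same inequality.

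\begin{theorem}
\label{thm:pf}
Let $\alpha\ge1$. Every $\alpha$-proportionally fair outcome is in the $(\gamma,\frac{\gamma\alpha+1}{\gamma-1})$-transferable core for all $\gamma>1$. If $N\subseteq C$, it also satisfies $(1+\alpha)$-individual fairness.
\end{theorem}

\begin{proof}
Fix a candidate $c$ and let $E=\{i\in N:b_i>\alpha a_i\}$. Then $|E|<\frac nk$; note that $E$ is empty if $c\in W$. By \eqref{eq:tri},
\begin{equation}
\label{eq:pf}
D\le(1+\alpha)a_i\qquad\text{for all }i\in N\setminus E.
\end{equation}
If $c$ is an agent, then some $i\notin E$ has $a_i\le r(c)$, and so $D\le(1+\alpha)r(c)$.

Now let $|N'|\ge\gamma\frac nk$. Summing \eqref{eq:pf} over $N'\setminus E$ gives $(\gamma-1)\frac nkD\le(1+\alpha)A$. Agents outside $E$ have $b_i\le\alpha a_i$, and agents in $E$ have $b_i\le a_i+D\le\alpha a_i+D$. Hence
\[
B\le\alpha A+\frac nkD\le\Bigl(\alpha+\frac{1+\alpha}{\gamma-1}\Bigr)A=\frac{\gamma\alpha+1}{\gamma-1}A.\qedhere
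\]
\end{proof}

The transferable core factor is optimal. \citet[Theorem~4]{KP24} construct, for all $\alpha\ge1$, $\gamma>1$, and $\varepsilon>0$, an $\alpha$-proportionally fair outcome outside the $(\gamma,\frac{\gamma\alpha+1}{\gamma-1}-\varepsilon)$-transferable core.

For completeness, we recall their argument for the converse direction of their Theorem~1, which we do not shorten. Let $W$ be $\beta$-individually fair, and let $i$ be a member farthest from $c$ in a group of at least $\frac nk$ agents. Then $r(i)\le2a_i$, so $b_i\le2\beta a_i$, and $W$ is $2\beta$-proportionally fair. If $N=C$, then also $r(c)\le a_i$, so $b_i\le a_i+D\le(1+\beta)a_i$, and $W$ is $(1+\beta)$-proportionally fair.

\section{Conclusion and future work}

The three fairness guarantees of mJR follow directly from the triangle inequality \eqref{eq:tri} and the overlap bound \eqref{eq:jr}. Our upper bounds never use the value of $\frac nk$, so they remain true if it is replaced by another quota in $(0,n]$ throughout the definitions.

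Two questions remain. First, mJR outcomes always exist for finite candidate sets, as \textsc{greedy capture} returns one \citep[Proposition~6]{KP24}. By Theorem~\ref{thm:sqrt}, the $(\gamma,1+O(\gamma^{-1/2}))$-transferable core of such instances is thus nonempty as $\gamma$ grows, whereas the factor $1$ cannot be guaranteed for any constant $\gamma$ \citep[Theorem~16]{LLSWW21}. Can a different rule approach $1$ faster? Second, we have only treated deviations to a single candidate. It would be interesting to see whether averaging over the radius also sharpens the guarantees of \citeauthor{KP24} for groups that deviate to several candidates.

\end{document}
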